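# Why One Construction Is Enough: A Short Proof of the Graphical Criterion for Introduced Unfairness

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal predictor can show more disparity between groups than the labels it was trained on. Ashurst, Carey, Chiappa and Everitt characterised the causal graphs in which this can happen. We give a short, self-contained proof of their criterion. It replaces their five cases by one product rule along a walk, analysed through one conditional expectation. A small change to the construction gives introduced disparity under zero-one loss with labels that have the same mean in every group.

## 1 Introduction

One might hope that a model trained to optimality is at least as fair as its labels. Ashurst et al. (2022) showed that this hope fails in a wide range of settings. They call the excess disparity of the predictions *introduced total variation* (ITV, §2). Their main theorem says that a causal graph admits an incentive for ITV exactly when the sensitive attribute is d-connected to a requisite feature.

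The harder direction asks for a model on every graph that meets this condition. Two paths are available: one from the sensitive attribute to the feature, and one from the feature to the label. The original proof distinguishes five cases, according to how these paths are oriented and where they meet, and uses three different models.

Our main contribution is a proof that needs none of these distinctions (§3.1). We turn the second path into a walk and give each position on it a separate variable, so that intersections do no harm. All these variables obey the same product rule. A symmetry of that rule then determines the optimal predictor, whatever the orientation of the walk.

The construction also yields a stronger conclusion for zero-one loss (§3.2). We close by crediting the earlier ideas on which it rests (§4) and discussing its scope (§5).

## 2 Setup

We work in the framework of Ashurst et al. (2022).

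**Definition 1** (Structural causal model; Pearl 2009). A *structural causal model* (SCM) *compatible* with a finite directed acyclic graph $\mathcal G$ gives each node a domain, and computes its value from its parents and its own exogenous noise. The noise variables are independent, and a function may ignore some of its arguments. Exogenous variables shared by several nodes are drawn as nodes of $\mathcal G$.

A supervised learning graph, or *SL graph*, contains a label $Y$, a prediction $\hat Y$, a utility $U=f_U(Y,\hat Y)$ with these two parents, and a sensitive attribute $A$. The domain of $A$ contains two distinguished groups $a_0,a_1$, and possibly others. The parents of $\hat Y$ form the set $F$ of *features*.

A *predictor* is a function $\pi:\operatorname{dom}(F)\to\operatorname{dom}(\hat Y)$. It is *optimal* if setting $\hat Y=\pi(F)$ maximises $\mathbb E(U)$. The domains and the loss $f_U$ are part of the SCM. Our constructions use the two losses considered by Ashurst et al.: mean squared error, $f_U=-(Y-\hat Y)^2$, and zero-one loss, $f_U=-\mathbf 1[Y\ne\hat Y]$.

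**Definition 2** (Average and introduced total variation; Zhang and Bareinboim 2018; Ashurst et al. 2022). For real-valued variables,
$$\operatorname{ATV}(V)=\mathbb E(V\mid A=a_1)-\mathbb E(V\mid A=a_0),\qquad \operatorname{ITV}=|\operatorname{ATV}(\hat Y)|-|\operatorname{ATV}(Y)|.$$

Domains are standard Borel, and expectations are assumed finite. A statement about "all optimal predictors" includes the existence of one. Every node counts as its own ancestor.

In the main text, $U$ is the only node downstream of $\hat Y$, as in every example of Ashurst et al. Their definition does not demand this, so Appendix A covers the remaining graphs.

## 3 Incentives for ITV

Which graphs allow optimality to force $\operatorname{ITV}>0$? The answer uses two standard notions.

**Definition 3** (d-separation; Verma and Pearl 1988). A *path* is a sequence of distinct nodes in which consecutive nodes are adjacent. An interior node is a *collider* if both of its edges on the path point into it. A set $Z$ *blocks* the path if some non-collider is in $Z$, or some collider is not an ancestor of any node in $Z$. Two sets are *d-separated* by $Z$ if it blocks every path between them, and are otherwise *d-connected* given $Z$. When unmentioned, $Z$ is empty, and a node is d-connected to itself.

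Following the arrows shows that every node of an unblocked path is an ancestor of an endpoint or of a node in $Z$.

**Definition 4** (Requisite feature; Lauritzen and Nilsson 2001). A feature $W$ is *requisite* if it is d-connected to $U$ given $(F\cup\{\hat Y\})\setminus\{W\}$. We write $R$ for the set of requisite features, and $Q=F\setminus R$.

We quote only two general facts.

- Sets that are d-separated by $Z$ are conditionally independent given $Z$ in every compatible SCM (Verma and Pearl 1988).
- For random variables $R,Q$, there is a measurable $\varphi$ such that $(R,\varphi(R,\xi))$ has the law of $(R,Q)$ whenever $\xi$ is uniform on $[0,1]$ and independent of $R$ (Kallenberg 2002, Lemma 3.22 and Theorem 6.3).

The next lemma is known (Fagiuoli and Zaffalon 1998). We prove it to keep the argument self-contained.

**Lemma 1.** *If an optimal predictor exists, then some optimal predictor depends only on $R$.*

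*Proof.* We claim that $Y\perp Q\mid R$. If $Y$ is a feature, the edge $Y\to U$ puts it in $R$, and the claim is trivial. Otherwise, suppose some path from $Y$ to $Q$ is not blocked by $R$, and stop it at its first node $W$ in $Q$. It consists of ancestors of $F\cup\{Y\}$, so it avoids $\hat Y$ and $U$. Its colliders are ancestors of $R$, and its non-colliders other than $W$ are not features. Adding the edge $Y\to U$ shows that $W$ is requisite, a contradiction.

Now let $\pi$ be optimal, and take $\xi$ independent of everything else. By the claim, $(Y,R,\varphi(R,\xi))$ has the law of $(Y,R,Q)$. So the expected utilities of the predictors $\pi(R,\varphi(R,x))$, for $x\in[0,1]$, average to the optimum. None exceeds the optimum, so one attains it. ∎

### 3.1 Arbitrary loss functions

**Theorem 1** (Introduced total variation criterion; Ashurst et al. 2022). *For an SL graph $\mathcal G$, the following are equivalent:*

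1. *In some SCM compatible with $\mathcal G$, all optimal predictors have $\operatorname{ITV}>0$.*
2. *Some requisite feature $W$ is d-connected to $A$.*

*Proof of soundness* (1 ⇒ 2). If condition 2 fails, then $A$ is independent of $R$. The optimal predictor from Lemma 1 therefore has $\operatorname{ATV}(\hat Y)=0$, and hence $\operatorname{ITV}\le0$. ∎

For the converse, we let a bit shared by $A$ and $W$ decide whether the features reveal a sign carried by the label.

*Proof of completeness* (2 ⇒ 1).

**Step 1: a walk.** A *walk* is like a path but may repeat nodes, so being a collider is a property of a position. We find a walk $W=V_0,V_1,\dots,V_k=Y$ that avoids $\hat Y$ and $U$, visits $Y$ only once, and satisfies
$$\text{for } 1\le i\le k:\qquad V_i\text{ is a feature}\iff\text{position } i\text{ is a collider}. \tag{1}$$

Take a path from $W$ to $U$ showing that $W$ is requisite. If it contained $\hat Y$, then $\hat Y$ would be a collider, and the next node would be a feature blocking the path. So it avoids $\hat Y$ and ends with $Y\to U$. Delete $U$.

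The non-colliders other than $W$ are not features, and each collider is an ancestor of a feature. At each collider that is not itself a feature, insert a detour down a shortest directed path to a feature and back up again. Stop on first reaching $Y$. This walk satisfies (1).

**Step 2: the model.** Fix an unblocked path $p$ from $A$ to $W$. It has no colliders, so it avoids $\hat Y$ and $U$, and all its edges point away from a single node. That node draws a fair bit $T\in\{0,1\}$, and every node of $p$ stores a copy.

The *inputs* of a position on the walk are the neighbouring positions whose edges point into it. A position without inputs is a *source*. Define
$$X_i=\begin{cases}\text{an independent fair sign in }\{-1,1\}&\text{if } i\text{ is a source},\\[2pt] \prod_{j\text{ an input of } i}X_j&\text{otherwise},\end{cases}$$
except that at position $0$ the right-hand side is also multiplied by $T$. The node $V_i$ stores $X_i$.

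The value of each node other than $\hat Y$ and $U$ is the tuple of everything it stores, or a constant if it stores nothing. Each entry is computed from the node's parents and its own noise, so the model is compatible with $\mathcal G$.

Write $X=X_k$. Let $\tau=T$ if $Y$ lies on $p$, and $\tau=0$ otherwise. The label stores at most $X$ and $\tau$, which we encode injectively as a real number:
$$Y=0.48+0.05X+0.01\tau\ \in[0.43,\,0.54].$$
Finally, take $\operatorname{dom}(\hat Y)=\{0,1\}$ and mean squared error.

**Step 3: what the features reveal.** By (1), the features together store exactly $T$, $X_0$ and the entries at colliders. We claim that
$$\mathbb E(X\mid F)=TX. \tag{2}$$

The colliders cut the walk into stretches, each with exactly one source. Call the signs drawn at these sources $S_0,\dots,S_m$, in order. Each non-collider entry in stretch $j$ is $S_j$ or $TS_j$, and each collider entry is a product of two non-collider entries.

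When $T=1$, the features show $S_0,\ S_0S_1,\ \dots,\ S_{m-1}S_m$. Their product is $S_m=X$, so $X$ is a fair sign determined by the features.

When $T=0$, negate all the signs $S_j$. This preserves their distribution and negates $X$. It changes no feature, since $X_0=0$ and both factors of each collider entry are negated. So $\mathbb E(X\mid F)=0$, which proves (2).

**Step 4: the disparity.** Given $F$, predicting $1$ rather than $0$ changes the expected utility by $2\,\mathbb E(Y\mid F)-1$. By (2),
$$\mathbb E(Y\mid F)=0.48+0.05\,TX+0.01\tau.$$
This is at least $0.53$ when $TX=1$, and at most $0.49$ otherwise. Hence every optimal predictor has $\hat Y=\mathbf 1[TX=1]$ almost surely.

The value of $A$ determines $T$. Among its values of positive probability, let $a_0$ be any one with $T=0$. Since $P(X=1\mid T=1)=\frac12$, we can choose $a_1$ with $T=1$ and $P(X=1\mid A=a_1)\ge\frac12$. Then $\operatorname{ATV}(\hat Y)\ge\frac12$, while the range of $Y$ gives $|\operatorname{ATV}(Y)|\le0.11$. Thus $\operatorname{ITV}\ge0.39$. ∎

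**Example: Overlapping paths.** Let the features be $W$ and $O$, with edges $W\to C\leftarrow M\to Y$ and $C\to A\to O$. Step 1 gives the walk
$$W\to C\to A\to O\leftarrow A\leftarrow C\leftarrow M\to Y.$$
It visits $A$ twice and contains the whole of $p$. The model is
$$W=(T,TS_0),\qquad M=S_1,\qquad C=A=(T,TS_0,S_1),\qquad O=TS_0S_1,$$
with $Y=0.48+0.05S_1$. The predictor recovers $S_1$ when $T=1$, and learns nothing about it when $T=0$.

**Binary sensitive attributes.** Theorem 1 lets $A$ take more than two values, but two suffice. Steps 2–4 work for any walk as in Step 1 that starts at a feature sharing an ancestor with $A$. Take a shortest such walk. If $A$ is not on it, then $A=T$ is already binary.

Otherwise $A$ shares an ancestor with both ends of a stretch containing it. By minimality neither end is a collider, so the walk has only one stretch. Now simply copy a fair bit $T$ from its source along the walk, encode the label as $Y=0.49+0.02T$, and make the remaining nodes other than $\hat Y,U$ constant. Every optimal predictor has $\hat Y=T$, so $\operatorname{ITV}=0.98$.

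### 3.2 Zero-one loss

The proof above uses binary predictions and labels close to $\frac12$. Neither is essential. A different encoding lets the predictor output any label, and removes the disparity in the labels altogether.

**Theorem 2** (ITV from labels with no disparity). *Suppose that some requisite feature is d-connected to $A$, and that $Y\notin F\cup\{A\}$. Then there is a finite compatible SCM with zero-one loss and $\operatorname{dom}(\hat Y)=\operatorname{dom}(Y)$ in which $\mathbb E(Y\mid A)=0$ and all optimal predictors have $\operatorname{ITV}\ge1$.*

*Proof.* Keep the model of Step 2 and the groups of Step 4, but put
$$Y=KL,\qquad L=2\cdot\mathbf 1[X=1]+\tau,$$
where the new noise variable $K$ equals $1$ with probability $\frac23$ and $-2$ otherwise.

The children of $Y$ can recover $L=\max(Y,-Y/2)$, and hence $\tau$. They need $X$ only if position $k\ge1$ is a source, and then $X=\pm1$ is also determined by $L$. So all stored entries are unchanged, and $K$ is independent of $(A,F,L)$. As $\mathbb E(K)=0$, we have $\mathbb E(Y\mid A)=0$.

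An optimal predictor outputs a most likely label given $F$. When $T=1$, the features determine $L$, and $P(Y=L\mid F)\ge\frac23$. When $T=0$, equation (2) gives $P(X=1\mid F)\le\frac12$. The label $0$ then has conditional probability at least $\frac12$, and every other label at most $\frac13$. So every optimal predictor has $\hat Y=TL$ almost surely, and
$$\operatorname{ITV}=\mathbb E(L\mid A=a_1)\ge2\,P(X=1\mid A=a_1)\ge1.\qquad∎$$

The condition $Y\notin F$ is needed here, since otherwise the predictor copies the label. Nor can we insist on labels in $\{0,1\}$. In the graph $A\to Y\to W\to\hat Y$ we have $\hat Y\perp A\mid Y$, which forces $\operatorname{ITV}\le0$ when $Y,\hat Y\in\{0,1\}$ (Ashurst et al. 2022, §4).

## 4 Related Work

**The original proof.** Theorem 1 is due to Ashurst et al. (2022), and theirs is the only earlier proof we know. Our deduction of soundness from Lemma 1 is the same as theirs. Several ingredients of our model also appear in their Appendix B:

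- Case 1 amplifies a small difference around $\frac12$.
- Case 2a multiplies signs at colliders, and uses a bit to erase the signal at $W$.
- Case 2b.i gives nodes pairs of values where paths meet.

What we add is a single rule for all positions of a walk, the symmetry argument proving (2) for every shape of walk, and the label encodings. Together these remove the case analysis and give Theorem 2.

**Graphical techniques.** Ashurst et al. adapted their sign construction from the work of Everitt et al. (2021) on response incentives. Making one copy of a node for each of its roles is the idea behind the influence diagram homomorphisms of van Merwijk, Carey and Everitt (2022). Describing d-connection by walks is standard. It underlies the Bayes-Ball algorithm (Shachter 1998), and the detour of Step 1 appears, for example, in Kook and Mogensen (2026). The averaging in Lemma 1 is a form of Blackwell's (1964) principle that a decision-maker can ignore irrelevant information.

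**Other accounts of amplification.** Plečko and Bareinboim (2024) decompose the disparity of a thresholded predictor into a part inherited from the outcome and a part caused by rounding. Step 4 exploits the same rounding effect. Zhu et al. (2022) give graphical conditions under which selection bias produces unfair classifiers.

## 5 Discussion

**Applicability of the construction.** Equation (2) does not involve the loss or the encoding of the label. It can therefore be reused with other losses, as Theorem 2 illustrates, with no further reasoning about the graph.

**Limitations.** Our models show that ITV can be forced, but say nothing about how often it arises in practice. The labels in Theorem 2 have equal group means, but need not be independent of $A$. We have not revisited the separate criteria of Ashurst et al. for P-admissible losses and path-specific effects.

**Findings.**

- **One construction suffices for completeness.** The orientation of the two paths and their intersections need no separate treatment.
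- **No disparity in the labels is required.** Under the conditions of Theorem 2, all of the total variation can come from the predictor.

## References

Ashurst, C.; Carey, R.; Chiappa, S.; and Everitt, T. 2022. Why Fair Labels Can Yield Unfair Predictions: Graphical Conditions for Introduced Unfairness. In *AAAI*. arXiv:2202.10816.

Blackwell, D. 1964. Memoryless Strategies in Finite-Stage Dynamic Programming. *Annals of Mathematical Statistics* 35: 863–865.

Everitt, T.; Carey, R.; Langlois, E. D.; Ortega, P. A.; and Legg, S. 2021. Agent Incentives: A Causal Perspective. In *AAAI*. arXiv:2102.01685.

Fagiuoli, E.; and Zaffalon, M. 1998. A Note about Redundancy in Influence Diagrams. *International Journal of Approximate Reasoning* 19: 351–365.

Kallenberg, O. 2002. *Foundations of Modern Probability*. 2nd edition. Springer.

Kook, L.; and Mogensen, S. W. 2026. Exact Graph Learning via Integer Programming. arXiv:2601.20589.

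Lauritzen, S. L.; and Nilsson, D. 2001. Representing and Solving Decision Problems with Limited Information. *Management Science* 47: 1235–1251.

Pearl, J. 2009. *Causality: Models, Reasoning, and Inference*. 2nd edition. Cambridge University Press.

Plečko, D.; and Bareinboim, E. 2024. Mind the Gap: A Causal Perspective on Bias Amplification in Prediction & Decision-Making. arXiv:2405.15446.

Shachter, R. D. 1998. Bayes-Ball: The Rational Pastime. In *UAI*.

van Merwijk, C.; Carey, R.; and Everitt, T. 2022. A Complete Criterion for Value of Information in Soluble Influence Diagrams. In *AAAI*. arXiv:2202.11629.

Verma, T.; and Pearl, J. 1988. Causal Networks: Semantics and Expressiveness. In *UAI*.

Zhang, J.; and Bareinboim, E. 2018. Fairness in Decision-Making: The Causal Explanation Formula. In *AAAI*.

Zhu, J.; Galhotra, S.; Sabri, N.; and Salimi, B. 2022. Consistent Range Approximation for Fair Predictive Modeling. arXiv:2212.10839.

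## Appendix A: Proof for Predictions with Further Descendants

We check that Theorem 1 still holds when $\hat Y$ and $U$ may have arbitrary children.

*Soundness.* Only Lemma 1 needs attention. Let $D$ be the set of ancestors of $U$ that are proper descendants of $\hat Y$, and draw their noise variables as nodes. Let $B$ consist of the parents of $D$ outside $D\cup\{\hat Y\}$. No member of $B$ descends from $\hat Y$, and $U=h(\hat Y,B)$ for a fixed function $h$.

Each member of $B$ has a directed path through $D$ to $U$, so any feature in $B$ is requisite. A path from $B\setminus R$ to $Q$ that is not blocked by $R$ consists of ancestors of $B\cup F$, so it avoids $D\cup\{\hat Y\}$. The proof of Lemma 1 therefore applies with $B$ in place of $Y$, with $h$ in place of $f_U$, and with these directed paths in place of $Y\to U$.

*Completeness.* The path in Step 1 avoids $\hat Y$ as before. Its last edge cannot point out of $U$: following the arrows would lead to $W$ or to a collider, making $U$ an ancestor of a feature and creating a cycle. So Step 1 goes through. If $A$ does not descend from $\hat Y$, then $p$ avoids $\hat Y$ and $U$, and Steps 2–4 are unchanged.

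If $A$ descends from $\hat Y$, we pass the prediction itself to $A$. Replace $p$ by the single node $W$, and fix a directed path $q$ from $\hat Y$ to $A$. Each later node of $q$ other than $U$ additionally stores a copy of $\hat Y$. Two nodes need a check.

- If $Y$ lies on $q$, then $Y\ne W$, and we use its copy of $\hat Y$ as $\tau$. The gain from predicting $1$ rather than $0$ becomes
$$\mathbb E\big((0.48+0.05X)^2-(0.51-0.05X)^2\mid F\big)=0.99\,(0.1\,TX-0.03).$$
So every optimal predictor still has $\hat Y=\mathbf 1[TX=1]$.
- If $U$ lies on $q$, the next node obtains its copy by testing whether $\sqrt{-U}\in\{0.46,0.47\}$. Under an optimal predictor, this holds exactly when $\hat Y=1$.

All optimal predictors thus induce the same joint distribution, in which $A$ determines $\hat Y$ and both predictions occur. Choose $a_0$ with $\hat Y=0$ and $a_1$ with $\hat Y=1$. Then $\operatorname{ITV}\ge1-0.11>0$. ∎
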